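# The sharp exponent of the curse of scale-freeness on rough Gaussian landscapes when only accepted trials are observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far restart and diversification strategies can accelerate random multi-start (RMS) when a trial reveals its objective value only if it passes the acceptance test. The objective function is a stationary Gaussian field of Hölder index $H\in(0,1)$ on the $d$-dimensional torus, such as a periodic Matérn field or the Brownian bridge. On such a landscape, the expected gap of RMS after $n$ trials is $n^{\xi+o(1)}$ with $\xi=-H/d$. We consider all methods that start from $k$ uniformly random solutions and see the value of a later trial only if it ranks among the $k$ best so far. Their memory, computing time and choice of trials are unrestricted. We prove that the smallest expected gap after $n$ trials is $n^{2\xi-k+o(1)}$. Hence none of these methods overcomes the curse of scale-freeness, and their best acceleration is polynomial of degree $2+kd/H$. The fixed budget is essential. With the same feedback, a method that decides when to stop and makes $n$ trials on average has an expected gap below any prescribed power of $n$.

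**Keywords:** multi-start method; iterated local search; power law; censored feedback; Gaussian field; stopping rule

**Mathematics Subject Classification:** 90C26; 60G15; 60G70; 68Q17

## 1 Introduction

This paper aims to find the best power law available to a multi-start method that discards its unsuccessful trials. Masuyama, Dan and Umetani (2025) showed by extreme value theory that the expected gap of random multi-start (RMS) is regularly varying in the number of trials. They named this phenomenon the *curse of scale-freeness*. They also observed it numerically for iterated local search (ILS), and they suggested that other multi-start methods suffer from it as well. Their theory needs independent trials, so it does not say what an adaptive strategy can achieve.

Their RMS and ILS algorithms have one feature in common. The result of a trial is compared with the best empirical objective value (EOV), and it is thrown away if it is not better. We keep this feature and allow everything else. To include population methods, we let the method retain $k\ge1$ *elite* solutions. Algorithm 1 defines the resulting class of *$k$-elite methods* for maximizing a function $f$ on a domain $\mathbb S$.

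> **Algorithm 1** ($k$-elite method)
>
> 1. Draw $s_1,\dots,s_k$ independently and uniformly from $\mathbb S$, and reveal their values.
> 2. For $t=k+1,k+2,\dots$:
>    - Let the *threshold* $x^\dagger$ be the $k$-th largest of $f(s_1),\dots,f(s_{t-1})$.
>    - Choose $s_t$ as any measurable function of the earlier points, the revealed information, and a random seed independent of $f$.
>    - If $f(s_t)>x^\dagger$, *accept* the trial and reveal $f(s_t)$. Otherwise reveal only that the trial is *rejected*.

Let $x^*=\max f$. The *gap* after $n$ trials is
$$\Delta_n=x^*-\max_{t\le n}f(s_t).$$
Expectations are taken over both $f$ and the randomness of the method. We work with the following landscapes.

**Assumption 1.1.** The domain is $\mathbb S=\mathbb R^d/\mathbb Z^d$, with the sup-distance $|s-t|$. The function $f$ is a continuous, centered, stationary Gaussian field. Its covariance $\Gamma(s)=\sum_{\nu\in\mathbb Z^d}\lambda_\nu e^{2\pi i\nu\cdot s}$ is $C^\infty$ away from $s=0$. For some $H\in(0,1)$ and $c,C>0$,
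$$c(1+|\nu|)^{-d-2H}\le\lambda_\nu\le C(1+|\nu|)^{-d-2H},\qquad \nu\in\mathbb Z^d. \tag{1.1}$$
We write $\xi=-H/d$ and $\theta=d/H$.

**Remark 1.2.** The periodic Matérn fields, with $\lambda_\nu=(\kappa^2+\|\nu\|_2^2)^{-d/2-H}$ and $\kappa>0$, satisfy Assumption 1.1. So does the field with $d=1$, $\lambda_0=1$ and $\lambda_\nu=(2\pi\nu)^{-2}$ for $\nu\ne0$. In that case $H=1/2$, and $f-f(0)$ is a Brownian bridge.

**Remark 1.3.** For $k=1$, the uniform choice of $s_1$ is no restriction. Indeed, by stationarity, translating all trials by one uniform vector does not change the law of the gap. The class then contains RMS and ILS with any kick, including kicks that use tabu lists, adaptive step sizes or the posterior law of $f$.

A trial is a black box here, and $f(s)$ is the value that it returns from $s$. Methods that compare rejected solutions with one another, such as simulated annealing or an inner local search on $f$ from a rejected point, are outside the class.

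The closest earlier results concern Brownian motion with every value observed. Nonadaptive methods have expected error of order $n^{-1/2}$ at best (Ritter, 1990), and Calvin (1997) showed that adaptive methods converge faster. Calvin, Hefter and Herzwurm (2017) obtained an expected error below any power of $n$. Grill, Valko and Munos (2018) reached accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ expected evaluations. The lower bound of Calvin (2007) for that setting is $\exp(-cn/\log n)$, far below a power law.

The cost of elitism itself was studied by Doerr and Lengler (2017, 2018). Their model concerns bit strings and also restricts the memory of the method. We know of no earlier determination of the optimal rate for the feedback in Algorithm 1.

**Summary of the results.** Under Assumption 1.1, the expected gaps are as follows.

| Method | Budget | Expected gap | Brownian bridge, $k=1$ |
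|---|---|---|---|
| RMS | $n$ trials | $n^{\xi+o(1)}$ | $n^{-1/2+o(1)}$ |
| best $k$-elite method | $n$ trials | $n^{2\xi-k+o(1)}$ | $n^{-2+o(1)}$ |
| best $k$-elite method | $n$ trials on average | below every power of $n$ | below every power of $n$ |

The second row is the main result. It proves the curse for the whole adaptive class and identifies its exact exponent. The third row shows that a stopping rule achieves what no choice of kicks can.

Section 2 collects the Gaussian estimates that we need. Section 3 states the theorems, Section 4 interprets them and applies them to large separable problems, and Section 5 concludes. The proofs of the theorems and propositions are in the appendices.

## 2 Preliminaries

This section has two parts. Section 2.1 recalls standard facts on Gaussian fields, and Section 2.2 describes the set of nearly optimal solutions.

The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on the law of $f$ and on fixed parameters, but not on $n$ or on the method. The closed ball of radius $r$ about $z$ is $B(z,r)$. An *$r$-net* is a maximal set of points with mutual distances greater than $r$. We put
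$$E(g)=\{s:f(s)\ge x^*-g\},\qquad \omega(r)=\max_{|s-t|\le r}|f(s)-f(t)|,\qquad a=1/16 .$$

### 2.1 Shifts and continuity

The facts in this subsection can be found in Bogachev (1998) and Adler and Taylor (2007). The Cameron–Martin norm of a function $h$ is given by $\|h\|^2=\sum_\nu|\hat h(\nu)|^2/\lambda_\nu$. If it is finite, there is a centered Gaussian variable $\langle f,h\rangle$, linear in $h$ and of variance $\|h\|^2$, such that
$$\mathsf P(f\in\mathcal E)=\mathsf E\big[\mathbf 1(f+h\in\mathcal E)\,e^{-\langle f,h\rangle-\|h\|^2/2}\big] \tag{2.1}$$
for every measurable set $\mathcal E$. Since all $\lambda_\nu$ are positive, every nonempty open subset of $C(\mathbb S)$ has positive probability.

Fix an even smooth function $\varphi:\mathbb R^d\to[0,1]$ that equals 1 on $[-1,1]^d$ and is supported in $(-2,2)^d$. For $0<r\le1/4$, define on $\mathbb S$ the bumps
$$\varphi_{z,r}(s)=\varphi((s-z)/r),\qquad h_{z,r}=r^H\varphi_{z,r}.$$
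The Fourier coefficients of $\varphi_{z,r}$ are at most $Cr^d(1+r|\nu|)^{-d-1}$ in modulus. Hence (1.1) gives
$$\|h_{z,r}\|\le C. \tag{2.2}$$
Condition (1.1) also gives $\mathsf E(f(s)-f(t))^2\le C|s-t|^{2H}$. Dudley's bound and the Borell–TIS inequality then yield
$$\mathsf P\big(\omega(r)>Cr^H(\sqrt{\log(2/r)}+t)\big)\le e^{-t^2},\qquad 0<r\le1,\ t\ge0. \tag{2.3}$$

### 2.2 Nearly optimal solutions

Proposition 2.1 bounds the probability that a given point is nearly optimal in its neighborhood. Its proof follows an idea of Molchan (1999).

**Proposition 2.1.** *For every stationary Gaussian field satisfying (1.1), every $s\in\mathbb S$ and all small $w>0$,*
$$\mathsf P\Big(f(s)\ge\max_{B(s,a)}f-w\Big)\le w^\theta e^{C\sqrt{\log(1/w)}}.$$

Proposition 2.2 shows that near-ties between separated peaks are rare. It is a multi-point relative of the isolation lemma of Beier and Vöcking (2006).

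**Proposition 2.2.** *For every integer $K\ge1$ there is a constant $C_K$ with the following property. For $g>0$, $0<r\le1$ and $\Lambda\ge1$, the probability that $E(g)$ contains $K+1$ points with mutual distances greater than $r$ is at most*
$$C_K(\Lambda g r^{-H})^K+Cr^{-d}e^{-c\Lambda^2}.$$

Proposition 2.3 lets us treat distant regions as independent.

**Proposition 2.3.** *The law of $f$ is equivalent to that of a stationary Gaussian field that satisfies (1.1) and whose covariance vanishes outside $B(0,2a)$.*

*Proofs.* See Appendices C.1–C.3.

## 3 Power-law formulas for elite methods

This section first records the rate of RMS. It then gives matching lower and upper bounds for a fixed budget, and finally treats a random budget. Assumption 1.1 is in force throughout.

**Proposition 3.1.** *If all trials are independent and uniform, then $\mathsf E[\Delta_n]=n^{\xi+o(1)}$.*

*Proof.* See Appendix C.4.

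Thus $\xi$ plays the role of the extreme value index in Masuyama et al. (2025). Theorem 3.2 shows that a power law persists for every $k$-elite method.

**Theorem 3.2.** *Fix $k\ge1$. There is a constant $C$ such that, for all large $n$ and every $k$-elite method,*
$$\mathsf P\big(\Delta_n\ge n^{\xi}e^{-C\sqrt{\log n}}\big)\ge n^{\xi-k}e^{-C\sqrt{\log n}}.$$
*In particular, $\mathsf E[\Delta_n]\ge n^{2\xi-k}e^{-2C\sqrt{\log n}}$.*

*Proof.* See Appendix A.

Theorem 3.3 shows that both exponents in Theorem 3.2 are sharp.

**Theorem 3.3.** *Fix $k\ge1$ and $\alpha,\varepsilon>0$. For all large $n$, there is a $k$-elite method such that*
$$\mathsf E[\Delta_n]\le n^{2\xi-k+\varepsilon},\qquad \mathsf P(\Delta_n>n^{-\alpha})\le n^{\xi-k+\varepsilon}.$$

*Proof.* See Appendix B.3.

The two theorems combine into one formula.

**Corollary 3.4.** *Let $D_k(n)$ be the infimum of $\mathsf E[\Delta_n]$ over all $k$-elite methods. Then*
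$$\lim_{n\to\infty}\frac{\log D_k(n)}{\log n}=2\xi-k.$$

Masuyama et al. (2025, Section 4.2) call an acceleration polynomial of degree $K$ if $n$ trials do the work of $n^K$ trials of RMS. In these terms, the optimal degree is $2+kd/H$. For the Brownian bridge with one elite solution, it equals four.

Next we let the method stop after a random number $T$ of trials, chosen on the basis of what it has seen.

**Theorem 3.5.** *Fix $k\ge1$ and $\alpha>0$. For all large $n$, there is a $k$-elite method with a stopping time $T$ such that*
$$\mathsf E[T]\le n,\qquad \mathsf E[\Delta_T]\le n^{-\alpha}.$$

*Proof.* See Appendix B.2.

**Remark 3.6.** The methods in Theorems 3.3 and 3.5 are tuned to $n$ and $H$. They establish the exponents, and we make no claim about their performance for moderate $n$.

## 4 Understanding the exponent

This section examines the results from two sides. Section 4.1 explains informally where the exponent comes from. Section 4.2 transfers the results to problems with many variables.

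### 4.1 The cost of a lucky start

A peak that rises about $n^{\xi}$ above the threshold exceeds it on a set of volume about $1/n$. Rejected trials give no hint of its location, so $n$ trials may miss it. The exponent $2\xi-k$ is then the product of three factors:

- With probability about $n^{-k}$, all initial solutions lie within $n^\xi$ of the top of one peak.
- With probability about $n^\xi$, a distant peak is higher by about $n^\xi$.
- Missing that peak costs about $n^\xi$.

The harder fact is that no other accident needs to be more costly. Every accepted trial raises the threshold and so hides information about competing peaks. The method of Appendix B therefore climbs reluctantly. It leaves a cell as soon as a trial there is accepted, and it discards a cell only after a later improvement has shown that the cell is inferior.

A lucky start makes this method run for a long time. For $k=1$, our bound on the probability that it needs more than $t$ trials is of order $1/t$, up to a small power of $n$. Such a tail is harmless on average but not under a deadline.

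A method that sees every value can imitate a $k$-elite method for any $k$. By Theorem 3.3, it can therefore beat every power law. On these landscapes, the curse thus needs both the censoring and the fixed budget.

### 4.2 Large separable problems

On one landscape, the optimal power law is carried by rare runs. In a problem with many independent parts, it is carried by a small fraction of the parts.

Let $f_1,\dots,f_N$ be independent copies of $f$, and consider maximizing $\sum_i f_i(s^{(i)})$ over $\mathbb S^N$. A *block method* starts from a solution chosen independently of the $f_i$. Each trial changes one block of its best solution and reveals the new objective value only if it is an improvement. The expected optimal value is $N\,\mathsf E[x^*]$, with $\mathsf E[x^*]>0$, so the gap divided by $N$ measures the relative gap.

**Corollary 4.1.** *The following statements hold uniformly in $N$.*

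*(i) A block method that tries each block at most $n$ times has expected gap at least $Nn^{2\xi-1-o(1)}$.*

*(ii) For every $\alpha>0$ and all large $n$, some block method makes at most $nN$ trials on average and has expected gap at most $Nn^{-\alpha}$.*

*Proof.* The gap is the sum of the gaps of the blocks. For (i), fix a block and regard the other landscapes as part of the seed. The trials in this block form a 1-elite method with at most $n+1$ trials, so Remark 1.3 and Theorem 3.2 apply. For (ii), apply the method of Theorem 3.5 with $k=1$ to the blocks in turn. This is possible because that method uses only differences of revealed values. ∎

## 5 Concluding remarks

On the landscapes of Assumption 1.1, the best expected gap of a $k$-elite method after $n$ trials is $n^{2\xi-k+o(1)}$. A stopping rule removes this power law when the budget is counted on average. This gives a precise form to the advice of Masuyama et al. (2025) that attention should go to the decision to stop.

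Several questions remain open. For $k\ge2$, we have assumed a uniformly random initial population, and a designed population may have a different exponent. We have not determined the factor $n^{o(1)}$. Finally, we have proved nothing about the traveling salesman problem, where the curse was first observed.

## Appendix A Proof of Theorem 3.2

The proof hides a bump where the method never looks. This is a standard device in worst-case lower bounds (see, e.g., Bull, 2011). Here we must also control the probability of the modified landscape.

Let $z=(1/2,0,\dots,0)$, and put $A_0=B(0,a)$, $A_1=B(z,a)$ and $A_1^+=B(z,2a)$. For $i=0,1$, let $M_i=\max_{A_i}f$, and let $p_i$ be a maximizer chosen measurably from $f|_{A_i}$. Set
$$\ell=n^{-1/d}e^{-C_1\sqrt{\log n}},\qquad \delta=\ell^H,\qquad \Lambda=C_2\sqrt{\log n},\qquad w=(\Lambda+2)\delta,$$
where $C_1$ and $C_2$ are large constants. Define
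$$W=\Big\{s\in A_1: f(s)\ge\max_{A_1^+}f-w\Big\}.$$

**Step 1: a censored run misses $W$.** Let $\mathcal L$ be the event that $s_1,\dots,s_k\in B(p_0,\ell)$. Then $\mathsf P(\mathcal L\mid f)=(2\ell)^{dk}$. Given $\mathcal L$, the field keeps its law, and the offsets $s_i-p_0$ are uniform and independent of it.

Define the *censored run* by running the method with every trial outside $A_0$ declared rejected. If an initial point lies outside $A_0$, the censored run is empty. This run is a function of $f|_{A_0}$, the offsets and the seed.

Suppose first that $f$ has the law $\tilde{\mathsf P}$ of Proposition 2.3. Then $f|_{A_0}$ and $f|_{A_1^+}$ are independent, so the censored run is independent of $W$. For $s\in A_1$ we have $B(s,a)\subset A_1^+$. By Proposition 2.1, the probability that one of the first $n$ points of the run lies in $W$ is at most
$$nw^\theta e^{C\sqrt{\log(1/w)}}.$$
This tends to zero if $C_1$ is large enough.

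Let $\rho(f)$ be the density of the true law with respect to $\tilde{\mathsf P}$. For every event $\mathcal E$ and every $t>0$,
$$\mathsf P(\mathcal E\mid\mathcal L)\le\mathsf P(\rho>t)+t\,\tilde{\mathsf P}(\mathcal E\mid\mathcal L).$$
Hence, also under $\mathsf P(\cdot\mid\mathcal L)$, the censored run misses $W$ with probability $1-o(1)$, uniformly over methods.

**Step 2: a favorable event.** Fix an $\ell$-net $Y$. Let $\mathcal G$ be the event that the following four conditions hold.

(a) $M_0,M_1\in(0,1)$, and $f<-3$ outside the interiors of $A_0$ and $A_1$.

(b) $\omega(3\ell)\le\Lambda\delta$.

(c) $|\langle f,\varphi_{z,a}\rangle|\le\Lambda$, and $|\langle f,h_{y,\ell}\rangle|\le\Lambda$ for all $y\in Y$.

(d) The first $n$ points of the censored run miss $W$.

Condition (a) describes a fixed nonempty open set of functions, so it has a fixed positive probability. Conditions (b) and (c) have probability $1-o(1)$ for large $C_2$, by (2.2), (2.3) and $|Y|\le\ell^{-d}$. Together with Step 1, this gives $\mathsf P(\mathcal G\mid\mathcal L)\ge c$.

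By the pigeonhole principle, there is a deterministic $\tau\in[-1,1]$ for which the event
$$\mathcal G'=\mathcal L\cap\mathcal G\cap\{|M_0-M_1-\tau|\le\delta\}$$
satisfies
$$\mathsf P(\mathcal G')\ge c\,\delta\,\ell^{dk}. \tag{A.1}$$

**Step 3: a modified landscape.** Work on $\mathcal G'$. Let $y(f)$ be the first point of $Y$ within distance $\ell$ of $p_1$, and put
$$f'=f+\tau\varphi_{z,a}+3h_{y(f),\ell}.$$
By (a) and (b), for large $n$ we have $B(p_0,\ell)\subset A_0$ and $B(y(f),2\ell)\subset W$. Moreover, $f'=f$ on $A_0$.

Run the method on $f'$ with the same initial points and seed. Its threshold is always at least $M_0-\Lambda\delta>-1$. Outside $A_0\cup A_1$ we have $f'<-2$. On $A_1\setminus W$ we have
$$f'=f+\tau<M_1-w+\tau\le M_0-(\Lambda+1)\delta.$$
Thus every trial outside $A_0\cup W$ is rejected. By (d) and induction on the trials, the run on $f'$ coincides with the censored run up to trial $n$. Its best value is therefore at most $M_0$.

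On the other hand, $f'(p_1)=M_1+\tau+3\delta\ge M_0+2\delta$, whereas $f'\le M_0+\delta$ outside $B(y(f),2\ell)$. Hence the gap on $f'$ is at least $2\delta$, and all maximizers of $f'$ lie in $B(y(f),2\ell)$.

**Step 4: change of measure.** For $y\in Y$, let $\mathcal E_y$ be the event that $\Delta_n\ge2\delta$ and all maximizers lie in $B(y,2\ell)$. Condition on the initial points and the seed, which are independent of $f$, and apply (2.1) with $h=\tau\varphi_{z,a}+3h_{y,\ell}$. By Step 3, (c) and (2.2),
$$\mathsf P(\mathcal E_y)\ge e^{-C\Lambda}\,\mathsf P(\mathcal G',\ y(f)=y).$$
At most $5^d$ of the events $\mathcal E_y$ occur together. Summing over $y$ and using (A.1), we obtain
$$\mathsf P(\Delta_n\ge2\delta)\ge c\,e^{-C\Lambda}\delta\,\ell^{dk}.$$
The definitions of $\ell$, $\delta$ and $\Lambda$ now give the theorem. ∎

## Appendix B Proofs of Theorems 3.3 and 3.5

Both theorems rest on the following lemma.

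**Lemma B.1.** *Fix $k\ge1$, $\alpha>0$ and $\varepsilon\in(0,1)$. For all large $n$, there are a $k$-elite method with a stopping time $T$ and a set $\mathcal R$ of landscapes such that*
$$\mathsf P(f\notin\mathcal R)\le n^{-\alpha},\qquad \mathsf E[T]\le n^{C_0\varepsilon},$$
*and, for every $f\in\mathcal R$,*
$$\mathsf P(\Delta_T>n^{-\alpha}\mid f)\le n^{-\alpha},\qquad \mathsf P(T>n/2\mid f)\le n^{-k+C_0\varepsilon}.$$
*The constant $C_0$ depends only on $d$ and $k$.*

### B.1 Proof of Lemma B.1

The method refines cells by branch and bound, as in Grill et al. (2018). The new task is to keep the threshold from rising too early. Step 4 does this with a property familiar from pure adaptive search (Zabinsky and Smith, 1992): the first uniform sample above a level is uniform on the set above that level.

**Step 1: the method.** Put
$$b=\lceil n^\varepsilon\rceil,\qquad \Lambda=\lceil\log n\rceil,\qquad \ell_j=b^{-j},\qquad e_j=\Lambda\ell_j^H,\qquad J=\Big\lceil\frac{\alpha+1}{\varepsilon H}\Big\rceil .$$
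Note that $J$ does not depend on $n$, and that $2e_J\le n^{-\alpha}$ for large $n$. The *cells of level $j$* are the half-open cubes of side $\ell_j$ in the standard partition of $\mathbb S$.

For a region $R$ and a number $v\ge x^\dagger$, the routine $\mathrm{Scan}(R,i,v)$ tries independent uniform points of $R$. It *succeeds* and stops at the first value greater than $v$. It *fails* if no such value occurs within $\Lambda^2\operatorname{vol}(R)\ell_i^{-d}$ trials. The threshold stays at most $v$ until a success, so the method can observe a success and its value.

> **Algorithm 2** (reluctant search)
>
> Draw the $k$ initial points, and set $\mathcal C_0=\{\mathbb S\}$. For $j=0,\dots,J-1$, perform *stage $j$*. It consists of the following *rounds* $(j,i)$, for $i=j+1,\dots,J$ in this order.
>
> (a) For each cell $R$ of level $j+1$ inside $\bigcup\mathcal C_j$, run $\mathrm{Scan}(R,i,x^\dagger)$ with the current threshold.
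>
> (b) Run $\mathrm{Scan}(\bigcup\mathcal C_j,\ i,\ x^\dagger+e_i)$ with the current threshold.
>
> (c) If the scan in (b) succeeds, end stage $j$. Let $\mathcal C_{j+1}$ consist of the cells whose scan in (a) of this round succeeded with a value within $e_{j+1}$ of the best value so far.
>
> Stop if a stage reaches no success in (b), if $\mathcal C_{j+1}$ is empty or has more than $b$ cells, or after stage $J-1$.

Put $N_{j,i}=b^{d(i-j)}$. Since $|\mathcal C_j|\le b$, round $(j,i)$ makes at most
$$2\Lambda^2bN_{j,i}\le b^2N_{j,i} \tag{B.1}$$
trials. There are at most $J^2$ rounds, so $T\le T_{\max}:=b^{dJ+3}$. This bound is polynomial in $n$.

**Step 2: regular landscapes.** Put $y_j=\ell_{j+2}^H$ and $y_*=y_{J-1}$. Let $\mathcal R$ be the set of landscapes with the following properties.

(R1) $\omega(r)\le\Lambda r^H$ for all $r\in[\ell_{J+2},1]$.

(R2) For each $j<J$, the set $E(y_j)$ meets at most $K$ cells of level $j+1$.

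(R3) $\operatorname{vol}E(g)\le n^\eta g^\theta$ for all $g\ge y_*$.

We first choose the constant $K$, and then set
$$Q=(K+1)J^2,\qquad \eta=\frac{\varepsilon}{3k(Q+1)}.$$
We claim that $K$ can be chosen so that, for large $n$,
$$\mathsf P(f\notin\mathcal R)\le n^{-\alpha}/T_{\max}. \tag{B.2}$$

By (2.3) at dyadic values of $r$, property (R1) fails with probability smaller than every power of $n$.

For (R2), apply Proposition 2.2 with $g=y_j$, $r=\ell_{j+1}$ and an integer $K'$. Outside an event of probability $C(\Lambda b^{-H})^{K'}+Cr^{-d}e^{-c\Lambda^2}$, the set $E(y_j)$ is covered by $K'$ balls of radius $r$. These balls meet at most $K=3^dK'$ cells. A large $K'$ makes the exceptional probability smaller than any prescribed power of $n$.

For (R3), it suffices to treat dyadic $g\in[y_*,1]$ and prove the bound with $n^{2\eta/3}$ in place of $n^\eta$. Let $r=n^{\eta/(2d)}g^{1/H}$. The bound is trivial if $r>1$. Otherwise, Proposition 2.2 with a sufficiently large $K''$ shows that $E(g)$ is covered by $K''$ balls of radius $r$, outside an event whose probability is smaller than any prescribed power of $n$. The volume is then at most $2^dK''n^{\eta/2}g^\theta$. This proves (B.2).

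In Steps 3 and 4 we fix $f\in\mathcal R$ and a maximizer $s^*$.

**Step 3: correctness.** Call the run *reliable* if every failed scan $\mathrm{Scan}(R,i,v)$ with $s^*\in R$ has tried a point in the level-$i$ cell of $s^*$. At most two scans per round have $s^*\in R$. Each of them violates this condition with probability at most $e^{-\Lambda^2}$. Hence the run is unreliable with probability at most $2J^2e^{-\Lambda^2}$.

In a reliable run, (R1) shows that a failed scan with $s^*\in R$ implies
$$x^*\le v+e_i. \tag{B.3}$$

Suppose that $s^*\in\bigcup\mathcal C_j$, and let $x^\dagger$ be the threshold at the start of (b) in round $(j,i)$. If the scan in (b) fails, then (B.3) gives
$$x^*-x^\dagger\le2e_i. \tag{B.4}$$
If it succeeds, then $x^*>x^\dagger+e_i$. Thresholds never decrease, so by (B.3) the scan of the cell of $s^*$ in (a) must have succeeded. By (R1), the value found there is at least $x^*-e_{j+1}$. Hence this cell belongs to $\mathcal C_{j+1}$, and the gap is at most $e_{j+1}$.

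Furthermore, every cell of $\mathcal C_{j+1}$ meets $E(2e_{j+1})$ and is therefore contained in $E(3e_{j+1})$. By (R3), there are at most $n^\eta(3\Lambda)^\theta\le b$ such cells.

By induction on $j$, a reliable run stops either after a failure in (b) with $i=J$ or after constructing $\mathcal C_J$. In both cases $\Delta_T\le2e_J\le n^{-\alpha}$. This proves the first conditional bound of the lemma.

**Step 4: the threshold is rarely too high.** Put $\hat g(s)=\max\{x^*-f(s),y_*\}$. Splitting $E(1)$ into $O(\Lambda)$ dyadic layers and using (R3), we obtain
$$\int_{E(1)}\hat g(s)^{-\theta}\,ds\le C\Lambda n^\eta. \tag{B.5}$$
During stage $j$, define the potential
$$\Phi=\prod_{s}\max\{1,\ y_j/\hat g(s)\}^\theta,$$
where the product runs over the $k$ best trials so far. By (B.5), the initial potential has mean at most $n^{3k\eta}$. A change of stage does not increase $\Phi$.

Call a scan in stage $j$ *critical* if its region meets $E(y_j)$. Other scans do not change $\Phi$. By (R2), there are at most $Q$ critical scans in the whole run. We claim that every scan satisfies
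$$\mathsf E[\Phi_{\rm after}\mid\text{past}]\le n^{3k\eta}\,\Phi_{\rm before}. \tag{B.6}$$

To prove this, consider $\mathrm{Scan}(R,i,v)$ in stage $j$, and let $g=x^*-x^\dagger$ at its start. In both (a) and (b) we have $v\le x^\dagger+e_i$. If $g\le y_*$, then $\Phi$ cannot change. Otherwise put
$$u=\min\{g,y_j\},\qquad q(s)=(u/\hat g(s))^\theta\,\mathbf 1(s\in E(u/4)).$$
Each old elite point contributes a factor of at least $(y_j/u)^\theta$ to $\Phi$. Replacing one by a new point $s$ therefore multiplies $\Phi$ by at most $\max\{4^\theta,q(s)\}$. At most $k$ new points are elite at the end of the scan. Thus
$$\Phi_{\rm after}\le4^{k\theta}\,\Phi_{\rm before}\sum_{m=0}^k\ \sum_{t_1<\dots<t_m}q(s_{t_1})\cdots q(s_{t_m}), \tag{B.7}$$
where the indices run over the trials of this scan and the term $m=0$ equals one.

If $R$ misses $E(u/4)$, then $q=0$ on $R$ and (B.6) follows. Suppose that $R$ contains a point $p\in E(u/4)$. We show that, at any time during the scan, the conditional expected number of remaining trials is at most
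$$\Lambda^2(4\Lambda/u)^\theta\operatorname{vol}(R). \tag{B.8}$$

- If $e_i\ge u/4$, then $\ell_i^{-d}\le(4\Lambda/u)^\theta$. The limit on the number of trials gives (B.8).
- If $e_i<u/4$, then $v<x^*-3u/4$. Let $r=(u/(2\Lambda))^{1/H}$, so that $\ell_{J+2}\le r\le\ell_{j+1}/2$. By (R1), all points of $B(p,r)$ have values greater than $v$. The level-$(j+1)$ cell of $p$ lies in $R$ and contains a part of this ball of volume at least $r^d$. Each trial therefore succeeds with probability at least $r^d/\operatorname{vol}(R)$, which gives (B.8).

By (B.5), a uniform point of $R$ has $\mathsf E[q]\le C\Lambda n^\eta u^\theta/\operatorname{vol}(R)$. Wald's identity and (B.8) show that, at any time, the conditional expected sum of $q$ over the remaining trials is at most $n^{2\eta}$. By induction on $m$, the inner sum in (B.7) has mean at most $n^{2\eta m}$. This proves (B.6) for large $n$.

Consequently, $\Phi$ divided by $n^{3k\eta}$ for each completed critical scan is a supermartingale indexed by the scans. At every stopping time of this process, we obtain
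$$\mathsf E[\Phi]\le n^{3k\eta(Q+1)}\le b. \tag{B.9}$$

**Step 5: the number of trials.** Let $f\in\mathcal R$ and $i\ge j+2$. Suppose that a reliable run performs round $(j,i)$. Then the scan in (b) of round $(j,i-1)$ has failed. By (B.4), all $k$ elite points have $\hat g\le2e_{i-1}$ at the end of that round. At that time,
$$\Phi\ge\Big(\frac{y_j}{2e_{i-1}}\Big)^{k\theta}=\Big(\frac{N_{j,i}}{b^{3d}(2\Lambda)^\theta}\Big)^k.$$
Markov's inequality and (B.9) give
$$\mathsf P(\text{the run is reliable and performs round }(j,i)\mid f)\le b^{3dk+2}N_{j,i}^{-k}. \tag{B.10}$$
For $i=j+1$, this bound is trivial.

Combining (B.1), (B.2) and (B.10), we obtain
$$\mathsf E[T]\le k+J^2b^{3dk+4}+T_{\max}\big(\mathsf P(f\notin\mathcal R)+2J^2e^{-\Lambda^2}\big)\le b^{3dk+5}.$$
If $T>n/2$, then by (B.1) some performed round has $N_{j,i}\ge n/b^3$. Therefore, for $f\in\mathcal R$,
$$\mathsf P(T>n/2\mid f)\le J^2b^{3dk+3k+2}n^{-k}+2J^2e^{-\Lambda^2}.$$
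Since $b\le2n^\varepsilon$, the lemma follows. ∎

### B.2 Proof of Theorem 3.5

Apply Lemma B.1 with $2\alpha+2$ in place of $\alpha$, and with $\varepsilon<\min\{1,1/C_0\}$. Then $\mathsf E[T]\le n$, and $\Delta_T\le n^{-2\alpha-2}$ outside an event of probability $2n^{-2\alpha-2}$. We always have $\Delta_T\le\omega(1)$, and $\mathsf E[\omega(1)^2]<\infty$ by (2.3). The Cauchy–Schwarz inequality gives $\mathsf E[\Delta_T]\le Cn^{-\alpha-1}$. ∎

### B.3 Proof of Theorem 3.3

We may assume that $\alpha\ge2k+4$ and $\varepsilon<1$. Run the method of Lemma B.1, but interrupt it after $\lfloor n/2\rfloor$ trials. Then perform the following finishing phase. Put
$$\Lambda=\lceil\log n\rceil,\qquad m=\lfloor n^{1/d}/\Lambda^2\rfloor,\qquad J'=\lceil(\alpha+1)H^{-1}\log_2n\rceil .$$
For $j=0,\dots,J'$, try all points of a grid of mesh $2^{-j}/m$ in the ball of radius $2^{-j}$ about the current best point. This takes at most $(J'+1)(2m+1)^d\le n/2$ trials for large $n$. Any remaining trials are arbitrary.

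Let $\mathcal R'$ be the set of $f\in\mathcal R$ with $\omega(2^{-j}/m)\le\gamma_j:=\Lambda(2^{-j}/m)^H$ for all $j\le J'$. By (2.3), $\mathsf P(f\notin\mathcal R')\le2n^{-\alpha}$.

Let $f\in\mathcal R'$. If the $j$-th ball contains $s^*$, then the gap after the $j$-th grid is at most $\gamma_j$. The ball for $j=0$ is the whole torus, so
$$\Delta_n\le\gamma_0=n^{\xi+o(1)}.$$

Let $\mathcal T$ be the event that $E(\gamma_j)$ has diameter greater than $2^{-j-1}$ for some $j\le J'$. Outside $\mathcal T$, induction on $j$ shows that every ball contains $s^*$. Then $\Delta_n\le\gamma_{J'}\le n^{-\alpha}$. Proposition 2.2 with $K=1$ gives
$$\mathsf P(\mathcal T)\le C(J'+1)\Lambda^2m^{-H}+n^{-\alpha}=n^{\xi+o(1)}.$$

Hence, for $f\in\mathcal R'$, the inequality $\Delta_n>n^{-\alpha}$ requires two things. The event $\mathcal T$ must occur, and the first phase must be interrupted or end with a gap greater than $n^{-\alpha}$. The event $\mathcal T$ depends only on $f$, and the bounds of Lemma B.1 hold conditionally on $f$. Therefore
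$$\mathsf P(\Delta_n>n^{-\alpha},\ f\in\mathcal R')\le\mathsf P(\mathcal T)\big(n^{-k+C_0\varepsilon}+n^{-\alpha}\big)\le n^{\xi-k+C_0\varepsilon+o(1)}.$$
Adding $\mathsf P(f\notin\mathcal R')$ gives the probability bound. For the expectation, we bound the gap by $\gamma_0$ on $\mathcal R'$ and use the Cauchy–Schwarz inequality outside it:
$$\mathsf E[\Delta_n]\le n^{-\alpha}+\gamma_0\,n^{\xi-k+C_0\varepsilon+o(1)}+Cn^{-\alpha/2}\le n^{2\xi-k+C_0\varepsilon+o(1)}.$$
Replacing $\varepsilon$ by $\varepsilon/(C_0+1)$ completes the proof. ∎

## Appendix C Proofs of propositions

### C.1 Proof of Proposition 2.1

Put $r=w^{1/H}$, and assume that $r\le a/10$. Let $U_z$ be the event that all maximizers of $f$ on $B(z,a)$ lie in $B(z,2r)$.

If $4r<|z-z'|\le a/2$, then $U_z$ and $U_{z'}$ are disjoint. Indeed, each of them would force the maximum on its own small ball to exceed the maximum on the other. A grid of mesh $5r$ contains at least $(a/(10r))^d$ points at such mutual distances. By stationarity, $\mathsf P(U_z)\le Cr^d$.

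Let $V$ be the event in the proposition, and put $h=2h_{s,r}$. If $f\in V$, then $f+h\in U_s$. By (2.1) and (2.2), for $t>0$,
$$\mathsf P(V)\le Ce^{t}\,\mathsf P(U_s)+\mathsf P(\langle f,h\rangle>t)\le Ce^tr^d+e^{-ct^2}.$$
Take $t=C\sqrt{\log(1/r)}$ with $C$ large, and note that $r^d=w^\theta$. ∎

### C.2 Proof of Proposition 2.2

Put $\varrho=r/16$, and fix a $\varrho$-net $Y$. Let $m_0=\lfloor\varrho^H/(4g\Lambda)\rfloor$. If $m_0=0$, the bound is trivial for a suitable $C_K$, so assume that $m_0\ge1$.

For $\mathbf y\in Y^K$ whose balls $B(y_i,2\varrho)$ do not cover $\mathbb S$, let $M_i$ be the maximum of $f$ on $B(y_i,2\varrho)$. Let $M_0(\mathbf y)$ be the supremum of $f$ outside these balls. For $\mathbf m\in\{1,\dots,m_0\}^K$, define
$$\mathcal E(\mathbf y,\mathbf m)=\{\,|M_i-M_0(\mathbf y)-4gm_i|\le g\ \text{ for }i=1,\dots,K\,\}.$$

We first show that at most $(9^dK)^K$ of these events occur together. For each $\mathbf y$, at most one $\mathbf m$ is possible. Among the tuples for which an event occurs, choose $\mathbf y$ with the smallest $M_0(\mathbf y)$, and let $\mathbf y'$ be any other. Each ball $B(y_i',2\varrho)$ contains a point with value greater than $M_0(\mathbf y')\ge M_0(\mathbf y)$. This point lies in one of the balls of $\mathbf y$. Thus $y_i'$ is within $4\varrho$ of a coordinate of $\mathbf y$, which leaves at most $9^dK$ choices for it. It follows that
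$$\sum_{\mathbf y,\mathbf m}\mathsf P(\mathcal E(\mathbf y,\mathbf m))\le(9^dK)^K. \tag{C.1}$$

Let $\mathcal V$ be the event that $E(g)$ contains points $p_0,\dots,p_K$ with mutual distances greater than $r$, and that $|\langle f,h_{y,\varrho}\rangle|\le\Lambda$ for all $y\in Y$. The second condition fails with probability at most $Cr^{-d}e^{-c\Lambda^2}$. On $\mathcal V$, let $\mathbf y(f)$ be the first tuple for which such points exist with $|y_i-p_i|\le\varrho$ for $i=1,\dots,K$. Its balls $B(y_i,2\varrho)$ are disjoint and do not contain $p_0$.

On $\mathcal V\cap\{\mathbf y(f)=\mathbf y\}$, put $h=\sum_i4gm_i\varphi_{y_i,\varrho}$. For the function $f+h$, we have
$$M_0(\mathbf y)\in[x^*-g,x^*],\qquad M_i-4gm_i\in[x^*-g,x^*],$$
where $x^*$ is the maximum of $f$. Hence $f+h\in\mathcal E(\mathbf y,\mathbf m)$.

The function $h$ is a combination of the $h_{y_i,\varrho}$ with coefficients at most $1/\Lambda$. Therefore $|\langle f,h\rangle|\le K$ and $\|h\|\le CK$. By (2.1),
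$$\mathsf P(\mathcal E(\mathbf y,\mathbf m))\ge c_K\,\mathsf P(\mathcal V,\ \mathbf y(f)=\mathbf y).$$
Summing over $\mathbf y$ and $\mathbf m$ and using (C.1) gives $\mathsf P(\mathcal V)\le C_Km_0^{-K}$. Since $m_0\ge\varrho^H/(8g\Lambda)$, the proposition follows. ∎

### C.3 Proof of Proposition 2.3

The function $\varphi_{0,a}\Gamma$ is even and supported in $B(0,2a)$. It differs from $\Gamma$ by a smooth function. Its Fourier coefficients $\lambda'_\nu$ are thus real, and $\lambda'_\nu-\lambda_\nu$ decays faster than every power of $|\nu|$. In particular, $\lambda'_\nu\ge\lambda_\nu/2$ except for finitely many $\nu$.

Choose an even smooth nonnegative bump $\psi$ supported in $B(0,a)$, so narrow that $\hat\psi(\nu)\ne0$ at all these exceptional frequencies. For a large constant $\beta$, the function
$$\tilde\Gamma=\varphi_{0,a}\Gamma+\beta\,\psi*\psi$$
has positive Fourier coefficients $\tilde\lambda_\nu=\lambda'_\nu+\beta\hat\psi(\nu)^2$. It is therefore a covariance, and it is supported in $B(0,2a)$.

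The ratios $\tilde\lambda_\nu/\lambda_\nu$ tend to one faster than every power of $|\nu|$. Hence (1.1) holds for $\tilde\Gamma$, and $\sum_\nu(\tilde\lambda_\nu/\lambda_\nu-1)^2<\infty$. By Kakutani's theorem for Gaussian product measures (see Bogachev, 1998), this condition implies that the two laws are equivalent. ∎

### C.4 Proof of Proposition 3.1

By Proposition 2.1 and a union bound,
$$\mathsf P(\Delta_n\le w)\le nw^\theta e^{C\sqrt{\log(1/w)}}.$$
This is at most $1/2$ for $w=n^\xi e^{-C'\sqrt{\log n}}$ with $C'$ large, which gives the lower bound.

For the upper bound, divide $\mathbb S$ into cubes of side $1/m$, where $m=\lfloor(n/(3\log n))^{1/d}\rfloor$. Every cube receives a trial outside an event of probability at most $n^{-2}$, and this event is independent of $f$. By (2.3),
$$\mathsf E[\Delta_n]\le\mathsf E[\omega(1/m)]+n^{-2}\mathsf E[\omega(1)]\le n^{\xi+o(1)}.\qquad∎$$
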